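# The Sample Complexity of Empirical Metastability for the Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the particular local minimum that captures the Langevin algorithm generalizes, when the population risk is strongly Morse. Tzen, Liang and Raginsky (2018) bound its generalization gap by $\sqrt{(d/n)\log n}$ through uniform convergence, which needs more samples $n$ than dimensions $d$. Under their assumptions on the loss, we show that the worst-case gap at inverse temperature $\beta$ has the exact order
$$\sqrt{d_{\rm eff}/n},\qquad d_{\rm eff}:=1+\min\{d,\beta/n\}.$$
The upper bound holds at constant step size, and the rate contains no logarithm and no running time. The matching lower bound uses a landscape whose saddles form a noise-tolerant circuit that records the sample in the choice of a minimum. It follows that $\tilde\Theta(\sqrt d)$ samples are necessary and sufficient for the algorithm to settle near a population minimum. With fewer, it can fail at every temperature for an exponentially long time, even if the population risk has only one local minimum.

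## 1 Introduction and informal summary of results

Let $\mathbf Z=(Z_1,\dots,Z_n)$ be an i.i.d. sample. A loss $f$ defines the population and empirical risks
$$F(w):=\mathbf E f(w,Z_1),\qquad F_{\mathbf Z}(w):=\frac1n\sum_{i=1}^n f(w,Z_i),\qquad w\in\mathbb R^d .$$
The Langevin algorithm with step size $\eta$ and inverse temperature $\beta$ is
$$W_{k+1}=W_k-\eta\nabla F_{\mathbf Z}(W_k)+\sqrt{2\eta/\beta}\,\xi_k, \tag{1.1}$$
where the $\xi_k$ are independent standard Gaussian vectors.

Tzen, Liang and Raginsky (2018) showed that (1.1) is *empirically metastable* once $\beta$ exceeds $d$ by logarithmic factors. A trajectory that tracks a local minimum $\bar w_{\mathbf Z}$ of $F_{\mathbf Z}$ up to a short recurrence time stays near it up to a long escape time. For strongly Morse $F$, they bound the generalization gap at $\bar w_{\mathbf Z}$ by $\sqrt{(d/n)\log n}$, using the uniform convergence results of Mei, Bai and Montanari (2018). That argument treats all the local minima at once, and there may be $e^{\Omega(d)}$ of them. The algorithm falls into only one. How much can its choice depend on the sample?

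Later work does not settle this. Gao, Gürbüzbalaban and Zhu (2018) extend the theory to non-reversible dynamics, still with $n\gtrsim d$. Yi, Wang and Ma (2022) obtain an $n^{-1/2}$ rate, but they need $n\gtrsim d$ and their bound is proportional to the number of population minima. The time-uniform bound $\sqrt{\beta/n}$ of Harel et al. (2025) for the diffusion is at least $\sqrt{d/n}$ in the metastable regime.

The closest upper bounds are the stability estimates of Mou et al. (2018) and Li, Luo and Qiao (2020). They give an expected gap of order $\sqrt{\beta T}/n$ at time $T=k\eta$. These estimates suggest that $\tilde O(\sqrt d)$ samples should suffice, as does work on private second-order stationary points (Ganesh et al., 2023). In the other direction, Amir, Koren and Livni (2021) and Schliserman, Sherman and Koren (2024) show that noiseless gradient descent can overfit convex losses with no uniform smoothness bound. Their examples lie outside the present class.

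We determine the answer up to constants. On any strongly Morse risk, with enough samples, the algorithm is captured in time $O(\log\beta)$ by a minimum whose gap is
$$O\Big(\frac1{\sqrt n}+\min\Big\{\frac{\sqrt\beta}{n},\sqrt{\frac dn}\Big\}\Big).$$
Thus the factor $\sqrt T$ can be removed altogether. Our main result is that nothing more can be removed: the rate is attained, for every relation between $\beta$, $n$ and $d$, by problems whose smoothness and Morse parameters are absolute constants.

### 1.1 Method of analysis: an overview

Replacing one sample changes the drift by $O(1/n)$. The usual Girsanov argument pays for this change at every step. A nondegenerate critical point, however, responds to the change by moving a distance $O(1/n)$. We shift the trajectory along with it and pay only for the remainder. The cost is then proportional to $\sum_k\eta\|\nabla F\|^2$ along the path, which is bounded by the total decrease of the risk. Combining a shift with Girsanov's theorem is a known technique (Arnaudon, Thalmaier and Wang, 2006). The new ingredient is the choice of shift.

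For the lower bound, the same energy budget lets the trajectory pass only a bounded number of saddles. Each saddle can amplify a signal by a power of $n$. The first one amplifies the sample mean. Each subsequent one stretches the signal and folds it back into a bounded set. After boundedly many stages, a smooth map can read off the signs of all its coordinates and steer the trajectory into a well indexed by them. Chains of saddles were used for another purpose by Du et al. (2017). Indexing exponentially many pieces of a loss by separated vectors follows Feldman (2016).

### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $|\cdot|_p$ for the Schatten $p$-norm, and $\|\cdot\|_{L^p}$ for the norm of a random variable. The closed ball of radius $r$ about $w$ is $\mathsf B(w,r)$, or $\mathsf B(r)$ if $w=0$. The norm $\|g\|_{C^j}$ is the supremum of the operator norms of the derivatives of orders $0,\dots,j$. The constants $c,C>0$ may change from line to line. They depend only on the parameters in the assumptions below.

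## 2 Main Results

We use the assumptions of Tzen, Liang and Raginsky.

- **(A.1)** Each $f(\cdot,z)$ is $C^2$, with $|f(0,z)|\le A$ and $\|\nabla f(0,z)\|\le B$.
- **(A.2)** $\nabla f(\cdot,z)$ is $M$-Lipschitz and $\nabla^2f(\cdot,z)$ is $L$-Lipschitz.
- **(A.3)** $\langle w,\nabla f(w,z)\rangle\ge m\|w\|^2-b$ for all $w,z$.
- **(A.4)** $F$ is strongly Morse: if $\|\nabla F(w)\|\le2\varepsilon_0$, then every eigenvalue of $\nabla^2F(w)$ has modulus at least $2m$.

The initial point is deterministic, with $\|W_0\|\le\sqrt{b/m}$. Probabilities refer to both the sample and the noise.

### 2.1 Capture and generalization

**Theorem 1.** *Assume (A.1)–(A.4). Let $\varepsilon,\delta\in(0,1/2)$, $\beta\ge2$ and $\ell:=\log(\beta/\delta)$. Suppose that*
$$\eta\le c,\qquad \beta\ge C(d+\ell)(\ell\vee\varepsilon^{-2}),\qquad n\ge C\min\{\ell^{3/2}\sqrt\beta,\ \ell(d+\ell)\}.$$
*Put $T_{\rm rec}:=C\ell$ and $T_{\rm esc}:=e^{c\beta\varepsilon^2}$. With probability at least $1-\delta$, there are a local minimum $\bar w$ of $F$ and a nondegenerate local minimum $\bar w_{\mathbf Z}$ of $F_{\mathbf Z}$ such that:*

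1. *$\|W_k-\bar w_{\mathbf Z}\|\le\varepsilon$ and $F_{\mathbf Z}(\bar w_{\mathbf Z})\le F_{\mathbf Z}(W_k)$ whenever $T_{\rm rec}\le k\eta\le T_{\rm esc}$;*
2. *$\|\bar w_{\mathbf Z}-\bar w\|+|F(\bar w_{\mathbf Z})-F_{\mathbf Z}(\bar w_{\mathbf Z})|\le C\sqrt{d_{\rm eff}\log(1/\delta)/n}$.*

**Remark.** In particular,
$$F(\bar w_{\mathbf Z})\le\min_{T_{\rm rec}\le k\eta\le T_{\rm esc}}F_{\mathbf Z}(W_k)+C\sqrt{d_{\rm eff}\log(1/\delta)/n}.$$
This is the a posteriori bound of Tzen, Liang and Raginsky with $d\log n$ replaced by $d_{\rm eff}$. Capture is now a conclusion, where before it was one branch of a dichotomy. The step size no longer shrinks with $T_{\rm esc}$.

### 2.2 Optimality and sample complexity

**Theorem 2.** *There are absolute values of the parameters in (A.1)–(A.4) for which the following holds. Let $n\ge C$, $d\ge1$, $\eta\le c$, $\varepsilon\in(0,1/2)$ and $\beta\ge Cd/\varepsilon^2$.*

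*(a) There is a problem satisfying (A.1)–(A.4) such that, from $W_0=0$ and with probability at least $0.9$, some nondegenerate local minimum $\bar w_{\mathbf Z}$ of $F_{\mathbf Z}$ satisfies $\|W_k-\bar w_{\mathbf Z}\|\le\varepsilon$ for $C\log\beta\le k\eta\le e^{c\beta\varepsilon^2}$, and*
$$|F(\bar w_{\mathbf Z})-F_{\mathbf Z}(\bar w_{\mathbf Z})|\ge c\min\{1,\sqrt{d_{\rm eff}/n}\}.$$

*(b) If $d_{\rm eff}\ge Cn$, the problem can be chosen so that, in addition, $F$ has exactly one local minimum and $\|\nabla F(\bar w_{\mathbf Z})\|\ge c$ on the same event.*

**Corollary 3.** *For fixed $\varepsilon$ and $\delta$, a choice $\beta\asymp d\log d$ and $O(\sqrt d\log^2d)$ samples keep $W_k$ within $2\varepsilon$ of a local minimum of $F$ for $T_{\rm rec}\le k\eta\le T_{\rm esc}$, with probability at least $1-\delta$.*

*Conversely, let $C\le n\le c\sqrt d$. There is a random problem satisfying (A.1)–(A.4), with a unique population local minimum and with a law depending only on $(n,d)$, that has the following property. For $W_0=0$, every $\beta>0$, every $\eta\le c$ and every $k$ with $C\log d\le k\eta\le e^{cd}$,*
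$$\mathbf P[F(W_k)-\min F\ge c]\ge0.9 .$$

For fixed $\delta$, the two theorems match up to constants throughout the range of Theorem 1. The sample threshold is located up to logarithmic factors. The lower bounds concern algorithm (1.1) only, and we have not tried to optimize their constants, which are very small.

## 3 Proof of Theorem 1

### 3.1 Preliminaries: noise, geometry and a moment lemma

**Truncation.** By (A.1)–(A.3), $F(w)\ge c\|w\|^2-C$. Choose a constant $R_1$ with $\{F\le F(W_0)+1\}\subset\mathsf B(R_1-3)$. Multiply $g:=f-F$ by a smooth radial cutoff that equals $1$ on $\mathsf B(R_1)$ and vanishes outside $\mathsf B(2R_1)$.

This leaves $F$ unchanged. It makes $g$, $\nabla g$ and $\nabla^2g$ bounded by $C$ and $C$-Lipschitz. We work with the truncated loss. On the event constructed in Section 3.4 the trajectory stays in $\mathsf B(R_1)$ until $T_{\rm esc}$, so the conclusion holds for the original loss.

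Apply Dudley's inequality, in its tail form (Vershynin, 2018, §8.1), to the empirical averages of $g$, $\langle v,\nabla g\rangle$ and $\langle v,\nabla^2g\,v\rangle$. These are indexed by $(w,v)\in\mathsf B(2R_1)\times\mathsf B(1)$, so
$$\big\|\,\|F_{\mathbf Z}-F\|_{C^2}\big\|_{L^p}\le C\sqrt{(d+p)/n}. \tag{3.1}$$

**Removing the noise.** Let $\Xi_0=0$, $\Xi_{k+1}=(1-\eta)\Xi_k+\sqrt{2\eta/\beta}\,\xi_k$ and $V_k:=W_k-\Xi_k$. Then
$$V_{k+1}=V_k-\eta\nabla F_{\mathbf Z}(W_k)+\eta\Xi_k=V_k-\eta\nabla F_{\mathbf Z}(V_k)+\eta e_k,\qquad\|e_k\|\le C\|\Xi_k\|. \tag{3.2}$$
Note that $V_{k+1}$ does not depend on $\xi_k$.

The vector $\Xi_k$ is Gaussian with covariance at most $2I/\beta$. On a window of at most $1/\eta$ steps ending at $k_1$, the process $(1-\eta)^{k_1-k}\Xi_k$ is a martingale, and the prefactor is at least $1/4$. As in Tzen, Liang and Raginsky, Doob's inequality for $\exp(\beta\|\cdot\|^2/8)$ and a union bound give
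$$\mathbf P\Big[\max_{k\eta\le T}\|\Xi_k\|>u\Big]\le(T+1)\,e^{d-\beta u^2/128}. \tag{3.3}$$

**Geometry.** By Taylor's formula and (A.4), distinct critical points of $F$ are at least $4m/L$ apart. If $\|\nabla F(w)\|\le\varepsilon_0$, then some critical point lies within $\|\nabla F(w)\|/(2m)$ of $w$. To see this, follow the flow $\dot w=-(\nabla^2F)^{-1}\nabla F$, along which $\nabla F$ decays as $e^{-t}$.

**Energy.** Define
$$E_k:=\|\Xi_k\|+\|\nabla(F_{\mathbf Z}-F)(W_k)\|+\|\nabla^2(F_{\mathbf Z}-F)(W_k)\|,\qquad S_k:=E_k+\|\nabla F(V_k)\|.$$
For a horizon $K$, let $\mathcal E:=\sum_{k<K}\eta E_k^2$ and $\mathcal S:=\sum_{k<K}\eta S_k^2$. By (3.2), $\|V_{k+1}-V_k\|\le C\eta S_k$. For $\eta\le1/M$, smoothness gives
$$F(V_{k+1})\le F(V_k)-\tfrac\eta2\|\nabla F(V_k)\|^2+C\eta E_k^2.$$
Summing, we obtain, with constants independent of $K$,
$$\max_{k\le K}F(V_k)\le F(W_0)+C\mathcal E,\qquad\mathcal S\le C(1+\mathcal E). \tag{3.4}$$

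**Stability.** Let $\mathbf Z'$ be $\mathbf Z$ with $Z_i$ replaced by an independent copy $Z_i'$. Call an output $W=\mathcal A(\mathbf Z,\xi)$ *$(p,\gamma)$-stable* if, for each $i$, there are functions $\tilde W$ and $\Lambda\ge0$ of $(\mathbf Z,\mathbf Z',\xi)$ such that:

- given $(\mathbf Z,\mathbf Z')$, the law of $\tilde W$ under $\Lambda\,d\mathbf P$ is the law of $\mathcal A(\mathbf Z',\xi)$;
- $\|\tilde W-W\|\le C/n$ and $\|(1-\Lambda)_+\|_{L^p}\le\gamma$.

The next lemma is a moment form of the principle that privacy implies generalization (Bassily et al., 2016). It is proved in Appendix A.

**Lemma 4.** *Let $p\ge2$ be even and let $W$ be $(p,\gamma)$-stable. Let $G(w,z)$ be symmetric matrices with $\mathbf EG(w,Z_1)=0$. Suppose that $G$ is bounded by $C$ and $C$-Lipschitz in $w$ for the norm $|\cdot|_p$. Then*
$$\Big\|\,\Big|\frac1n\sum_iG(W,Z_i)\Big|_p\Big\|_{L^p}\le C\big(\gamma+\sqrt{p/n}\big).$$

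The lemma applies to scalars, and to vectors $v$ through the matrix $\left(\begin{smallmatrix}0&v\\v^\top&0\end{smallmatrix}\right)$. For $p\ge\log d$ it also applies to $d\times d$ matrices in the operator norm, since then $\|\cdot\|\le|\cdot|_p\le e\|\cdot\|$.

### 3.2 A coupling that follows the critical points

**Proposition 5.** *Let $K\eta\le n^2$ and $p\ge2$. Then $W_K$ is $(p,\gamma)$-stable with*
$$\gamma=\frac{C\sqrt{p\beta}}{n}\min\Big\{\sqrt{K\eta},\ \big\|\sqrt{1+\mathcal S}\big\|_{L^p}\Big\}.$$

*Proof.* Condition on $(\mathbf Z,\mathbf Z')$. Let $\Delta_0=0$, and let each $\Delta_{k+1}$ be a function of $\xi_0,\dots,\xi_{k-1}$. Put $\tilde W_k:=W_k+\Delta_k$ and
$$u_k:=\eta^{-1}(\Delta_{k+1}-\Delta_k)+\nabla F_{\mathbf Z'}(\tilde W_k)-\nabla F_{\mathbf Z}(W_k).$$
Then $\tilde W$ obeys (1.1) for $\mathbf Z'$ with noise $\xi_k+\sqrt{\eta\beta/2}\,u_k$, and $u_k$ is predictable. The first requirement of stability therefore holds with $\Lambda=e^{-\mathcal M-\mathcal Q/2}$, where
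$$\mathcal M:=\sqrt{\eta\beta/2}\sum_{k<K}\langle u_k,\xi_k\rangle,\qquad\mathcal Q:=\frac\beta2\sum_{k<K}\eta\|u_k\|^2 .$$

We have $(1-\Lambda)_+\le\min\{1,|\mathcal M|+\mathcal Q/2\}\le|\mathcal M|+\sqrt{\mathcal Q}$. The variable $\mathcal M$ can be realized as a Brownian stochastic integral with quadratic variation $\mathcal Q$. Hence $\|\mathcal M\|_{L^p}\le2\sqrt p\,\|\sqrt{\mathcal Q}\|_{L^p}$ (Carlen and Krée, 1991), and we may take $\gamma=3\sqrt p\,\|\sqrt{\mathcal Q}\|_{L^p}$.

The choice $\Delta\equiv0$ gives $\|u_k\|\le C/n$, which proves the first bound.

For the second, put $g_*:=n(F_{\mathbf Z'}-F_{\mathbf Z})=g(\cdot,Z_i')-g(\cdot,Z_i)$ and
$$\theta(w):=-\big(1-\|\nabla F(w)\|/\varepsilon_0\big)_+\,\nabla^2F(w)^{-1}\nabla g_*(w),$$
with $\theta=0$ where the first factor vanishes. By (A.2) and (A.4), $\theta$ is bounded by $C$ and $C$-Lipschitz. Moreover,
$$\|\nabla^2F(w)\theta(w)+\nabla g_*(w)\|\le C\|\nabla F(w)\|\quad\text{for all }w. \tag{3.5}$$

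Take $\Delta_k:=(k\eta\wedge1)\,\theta(V_k)/n$, which is admissible by (3.2). For $k\eta<1$ we have $\|u_k\|\le C(1+S_k)/n$. For $k\eta\ge1$ we have $\|\Delta_{k+1}-\Delta_k\|\le C\eta S_k/n$, and Taylor's formula gives
$$\begin{aligned}n\big[\nabla F_{\mathbf Z'}(\tilde W_k)-\nabla F_{\mathbf Z}(W_k)\big]&=\nabla^2F_{\mathbf Z}(W_k)\theta(V_k)+\nabla g_*(W_k)+O(1/n)\\&=\nabla^2F(V_k)\theta(V_k)+\nabla g_*(V_k)+O(E_k+1/n).\end{aligned}$$
By (3.5), $\|u_k\|\le C(S_k+1/n)/n$ for these $k$. Therefore $\mathcal Q\le C\beta n^{-2}(1+\mathcal S+K\eta/n^2)$. ∎

### 3.3 Fast escape from saddles

Fix a constant $r\le1\wedge(m/L)$ so small that $\nabla^2F_{\mathbf Z}$ changes by at most $m/4$ over distance $r$. The balls of radius $r$ about the critical points of $F$ are then disjoint. Call such a critical point $w^\circ$ *faithful* if $\|\nabla^2(F_{\mathbf Z}-F)(w^\circ)\|\le m/4$. The next proof adapts the two-trajectory argument of Jin et al. (2017).

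**Lemma 6.** *Fix $\mathbf Z$ and a faithful critical point $w^\circ$ that is not a local minimum of $F$. From any initial point, the probability that $W_k\in\mathsf B(w^\circ,r)$ for all $k<K'$ is at most $C\sqrt\beta\,e^{-cK'\eta}$.*

*Proof.* Let $H=\nabla^2F(w^\circ)$, and let $P_\pm$ project onto its positive and negative eigenspaces. Pick a unit vector $v$ in the range of $P_-$. Let $k_0=\lceil t_0/\eta\rceil$ for a small constant $t_0\ge\eta$. We may assume $K'>k_0$.

Condition on all components of the noise orthogonal to the standard Gaussian $X:=k_0^{-1/2}\sum_{k<k_0}\langle v,\xi_k\rangle$. Suppose two values of $X$, differing by $x>0$, both keep the trajectory in the ball. The difference $Y_k$ of the two trajectories satisfies $Y_0=0$ and
$$Y_{k+1}=(I-\eta H-\eta R_k)Y_k+\mathbf 1_{k<k_0}\,\alpha v,\qquad\|R_k\|\le m/2,\quad\alpha=x\sqrt{2\eta/(\beta k_0)}.$$
For small $t_0$, this gives $\|Y_{k_0}-k_0\alpha v\|\le k_0\alpha/4$.

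Let $q_k:=\|P_-Y_k\|-\|P_+Y_k\|$. Then $q_{k_0}\ge k_0\alpha/2\ge cx/\sqrt\beta$. For $k\ge k_0$,
$$q_{k+1}\ge(1+2m\eta)\|P_-Y_k\|-(1-2m\eta)\|P_+Y_k\|-m\eta\|Y_k\|\ge(1+m\eta)q_k .$$
Since $q_{K'-1}\le2r$, we get $x\le C\sqrt\beta e^{-cK'\eta}$. So $X$ is confined to an interval of that length. ∎

### 3.4 Completing the proof

By (3.4), there is a constant $C_0$ such that $\mathcal E\le1$ implies $\mathcal S\le C_0$. Let $\zeta$ be a small constant, and put
$$N_0=\lceil C_0/\zeta^2\rceil,\qquad K'=\lceil C_1\ell/\eta\rceil,\qquad K=N_0K'.$$
Choose $C_1\ge1$ so that the bound in Lemma 6 is at most $\delta/(10N_0)$ and $e^{-mK'\eta}\le\varepsilon$. This is possible because $\beta\ge\varepsilon^{-2}$. Divide $\{0,\dots,K-1\}$ into $N_0$ consecutive intervals of length $K'$.

**The good event.** Let $p$ be the least even integer with $p\ge\ell$, so that $p\ge\log d$. Apply Lemma 4 to $\nabla g$ and $\nabla^2g$, with the first bound of Proposition 5. Together with (3.1), this gives, for $k\le K$,
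$$\|E_k\|_{L^p}^2\le C\Big[\frac{d+p}\beta+\min\Big\{\frac pn+\frac{p\beta K\eta}{n^2},\ \frac{d+p}n\Big\}\Big].$$
We have $\|\sqrt{\mathcal E}\|_{L^p}^2\le K\eta\max_k\|E_k\|_{L^p}^2$ and $K\eta=O(\ell)$. If the constant in the hypotheses is large, then $\|\sqrt{\mathcal E}\|_{L^p}$ is below any prescribed constant. In particular,
$$\big\|\sqrt{1+\mathcal S}\big\|_{L^p}\le C. \tag{3.6}$$

Each of the following events has probability at least $1-\delta/10$.

- $\mathcal S\le C_0$ and $\max_{k\le K}F(V_k)\le F(W_0)+1$. This follows from (3.4) and Markov's inequality for the $p$th moment.
- $\|\Xi_k\|\le\zeta\varepsilon$ for all $k\eta\le T_{\rm esc}$. This follows from (3.3). Note that $T_{\rm esc}\ge T_{\rm rec}\ge K\eta$.
- None of the $N_0$ intervals is spent entirely within distance $r$ of one faithful critical point that is not a minimum. Such a point is determined by the first iterate of the interval, so this follows from Lemma 6 and the Markov property.

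We work on their intersection.

**Capture.** Some interval $I$ has $\sum_{k\in I}\eta S_k^2\le\zeta^2$. Since $K'\eta\ge1$, it contains an index $k_*$ with $S_{k_*}\le\zeta$. The quantity $\|\nabla F(V_k)\|^2$ changes by at most $C\eta S_k^2$ in one step, so $\|\nabla F(V_k)\|\le C\zeta$ throughout $I$.

Each $V_k$ with $k\in I$ is therefore within $C\zeta$ of a critical point. The steps have length at most $C\zeta$, so it is always the same point $\bar w$. For small $\zeta$, we have $W_k\in\mathsf B(\bar w,r)$ on $I$, and $S_{k_*}\le\zeta$ shows that $\bar w$ is faithful. Hence $\bar w$ is a local minimum of $F$.

Now $\nabla^2F_{\mathbf Z}\succeq mI$ on $\mathsf B(\bar w,r)$, and $\|\nabla F_{\mathbf Z}(\bar w)\|\le C\zeta$. So the minimizer $\bar w_{\mathbf Z}$ of $F_{\mathbf Z}$ on this ball is interior, and
$$\|\bar w_{\mathbf Z}-\bar w\|\le\|\nabla F_{\mathbf Z}(\bar w)\|/m. \tag{3.7}$$
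While $V_k$ is in the ball, (3.2) gives
$$\|V_{k+1}-\bar w_{\mathbf Z}\|\le(1-m\eta)\|V_k-\bar w_{\mathbf Z}\|+C\eta\|\Xi_k\|. \tag{3.8}$$
By induction, $\|W_k-\bar w_{\mathbf Z}\|\le C\zeta(e^{-m\eta(k-\min I)}+\varepsilon)$ for $\min I\le k\le T_{\rm esc}/\eta$. This proves the first claim. It also shows that the trajectory stays in $\mathsf B(R_1)$.

**The rate.** Let $\chi$ be a Lipschitz function equal to $1$ on $[0,r/4]$ and to $0$ on $[r/2,\infty)$. Define
$$G(w,z):=\sum_{w^\circ:\,\nabla F(w^\circ)=0}\chi(\|w-w^\circ\|)\,g(w^\circ,z),$$
and define a second function in the same way with $\nabla g$ in place of $g$. The summands have disjoint supports, so both functions satisfy the hypotheses of Lemma 4. On our event, $G(W_K,z)=g(\bar w,z)$.

Let $p'\le p$ be the least even integer with $p'\ge\log(1/\delta)$. By (3.6) and the second bound of Proposition 5, $W_K$ is $(p',C\sqrt{p'\beta}/n)$-stable. Lemma 4, (3.1) and Markov's inequality show that, outside a further event of probability $\delta/2$,
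$$|(F_{\mathbf Z}-F)(\bar w)|+\|\nabla F_{\mathbf Z}(\bar w)\|\le C\sqrt{p'}\min\Big\{\frac{\sqrt\beta}n+\frac1{\sqrt n},\ \sqrt{\frac{d+1}n}\Big\}.$$
The second claim follows from (3.7) and the Lipschitz continuity of $F_{\mathbf Z}-F$. ∎

## 4 Proof of Theorem 2

In this section all constants are absolute. The notation $o(1)$ refers to $n\to\infty$, uniformly in the other quantities.

### 4.1 Preliminaries: a folding lemma

Let $\nu:=\lfloor\min\{n,c_0d,c_0\beta/n\}\rfloor$ for a small constant $c_0$.

If $\nu$ is below a fixed large constant, then $d_{\rm eff}\le C$. In that case take $f(w,z)=\|w\|^2/2+z$ with $z$ a random sign. Then $W_k=\Xi_k$, and the claim follows from (3.3) and the central limit theorem. From now on $\nu$ is large, so $\nu\ge c\min\{n,d_{\rm eff}\}$ and $\beta\ge n$. In part (b), $\nu=n$.

The following lemma embeds a very large ball in the unit ball, in such a way that smooth functions of the original point can still be computed. It is proved in Appendix B.

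**Lemma 7.** *There is an absolute positive integer $q$ with the following property. Let $J,\nu\ge1$ be integers, $\Gamma\ge C$ and $D=40J\nu$. There are a smooth map $\phi$ from $\mathsf B(\Gamma^{J+1})\subset\mathbb R^\nu$ to $\mathbb R^D$ with $\|\phi\|_{C^3}\le1$, and a map $\psi:\mathbb R^D\to\mathbb R^\nu$, such that:*

1. *If $\|x\|\le\Gamma^J/8$ and $\|y-\phi(x)\|\le\Gamma^{-q}$, then $\|\psi(y)-x\|\le\Gamma^q\|y-\phi(x)\|$.*
2. *For every smooth $g:\mathsf B(\Gamma^J)\to\mathbb R^D$, there is a smooth $\hat g:\mathbb R^D\to\mathbb R^D$ with $\|\hat g\|_{C^0}\le\|g\|_{C^0}$ and $\|\hat g\|_{C^3}\le\Gamma^q\|g\|_{C^3}$, such that $\hat g(y)=g(\psi(y))$ for all $y$ as in part 1.*

We apply it with
$$N:=n^{1/100},\qquad\Gamma:=N^{1/(q+3)},\qquad J:=2+400(q+3).$$
Thus $J$ is an absolute constant and $\Gamma^{J-2}=n^4$.

By a volume argument, there are points $u_v$, $v\in\{\pm1\}^\nu$, in the unit ball of $\mathbb R^D$ at mutual distances at least $1/2$. Let $\sigma:\mathbb R\to[0,1]$ be smooth, with $\sigma(t)+\sigma(-t)=1$ and $\sigma=1$ on $[1,\infty)$. For a threshold $\vartheta\in[0,n^3]$, put
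$$Q(x):=\sum_vu_v\prod_{i\le\nu}\sigma\big(v_i(x_i-\vartheta)/n\big).$$
This is a convex combination of the $u_v$. Its partial derivatives of order $j\le3$ have norm at most $Cn^{-j}$, so its $j$th derivative has norm at most $C(\sqrt\nu/n)^j$. Hence $\|Q\|_{C^3}\le1$. If $|x_i-\vartheta|\ge n$ for all $i$, then $Q(x)=u_v$ with $v_i=\operatorname{sign}(x_i-\vartheta)$.

Define
$$\Phi_1:=\phi,\qquad\Phi_j:=\widehat{\phi(\Gamma\,\cdot)}\quad(2\le j<J),\qquad\Phi_J:=\hat Q .$$
Each of these maps has $\|\Phi_j\|_{C^0}\le1$ and $\|\Phi_j\|_{C^3}\le N$.

### 4.2 The population risk is strongly Morse

Let $Z_1$ be uniform on the $2\nu$ signed coordinate vectors of $\mathbb R^\nu$, and let $\bar z$ be the sample mean. Split $w=(y_0,\dots,y_J,y_*)$ into blocks, with $y_0\in\mathbb R^{1+\nu}$ and $y_1,\dots,y_J\in\mathbb R^{1+D}$. For small $c_0$, the remaining block $y_*$ has at least $d/2$ coordinates.

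Write a numbered block as $y=(s,u)$ with $s\in\mathbb R$. Its *slope* is $\pi(y):=u/s$. Let $\mathbf e:=(1,0)$. We use the following fixed smooth functions.

- **A tilted hat** $h(y)=h_0(\|y\|)-c_1\chi_1(\|y\|)\,s/\|y\|$. The profile satisfies $h_0(t)=-t^2/2$ on $[0,10]$ and $h_0'(t)=t$ for $t\ge14$. Its only positive critical point is $12$, and $h_0''(12)>0$. The bump $\chi_1\ge0$ is supported in $(10,14)$ and equals $1$ on $[11,13]$. We take $c_1>0$ so small that the radial derivative of $h$ has the sign of $h_0'$.
- **A radial cutoff** $\kappa$, equal to $1$ on $\mathsf B(10)$ and to $0$ outside $\mathsf B(11)$.
- **A gate** $\omega\ge0$, depending only on $s$ and $\|u\|$. It is supported in $\{1<s<2,\ \|u\|<6\}$ and equals $1$ on $\{5/4\le s\le7/4,\ \|u\|\le5\}$.
- **A well** $U:[0,\infty)\to(-\infty,0]$, vanishing on $[0.1,\infty)$. Its derivative equals $t$ on $[0,0.05]$, increases up to some $t_1$, and is nonincreasing afterwards.

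Put $\lambda_j:=10^{-j}$, $a:=N^{-5}$ and $p_v:=2(1,u_v)$. Let $\Theta(v,z):=300+\langle v,z\rangle$ for part (a), and $\Theta(v,z):=1500\langle v,z\rangle$ for part (b). The loss is
$$\begin{aligned}f(w,z):={}&\tfrac12\|y_*\|^2+\sum_{j=0}^J\lambda_jh(y_j)+\lambda_J\sum_v\Theta(v,z)\,U(\|y_J-p_v\|)\\&-\kappa(y_0)\big\langle y_0,(n^{-1/2},z)\big\rangle-a\sum_{j=1}^J\omega(y_{j-1})\kappa(y_j)\big\langle y_j,\big(1,\Phi_j(\pi(y_{j-1}))\big)\big\rangle.\end{aligned} \tag{4.1}$$
We call the terms of the last sum the *couplings*.

**Proposition 8.** *The loss (4.1) satisfies (A.1)–(A.4) with absolute parameters. In part (b), $F$ has exactly one local minimum.*

*Proof.* The wells have disjoint supports, and the couplings have $C^3$ norm $O(aN)=o(1)$. This gives (A.1) and (A.2). The gradient differs from $(\lambda_0y_0,\dots,\lambda_Jy_J,y_*)$ by a bounded vector, which gives (A.3).

The expectation of the second line of (4.1) is $o(1)$ in $C^3$, and the first line is separable. So it suffices to verify (A.4) for each block of the first line.

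The critical points of $h$ are a maximum at $0$, a saddle at $-12\mathbf e$ and a minimum at $12\mathbf e$. All are nondegenerate.

In part (a), the last block equals $\lambda_J$ times $-\|y\|^2/2+300\,U(t)$ on each well, where $t=\|y-p_v\|\le0.1$. Put $\alpha=300\,U'(t)/t\ge0$. At a critical point, $(\alpha-1)y=\alpha p_v$. This forces $\alpha>1$ and $300\,U'(t)=\|p_v\|+t\le3$, so $t\le0.01$ or $t>t_1$. The transverse eigenvalues are $\alpha-1>0$. The axial eigenvalue $300\,U''(t)-1$ is $299$ in the first case and at most $-1$ in the second. These critical points are therefore nondegenerate too.

Both model functions are invariant under rotations about an axis. Their gradient norms and Hessian spectra are thus the same as in dimension three. Compactness, including in $\|p_v\|\in[2,2\sqrt2]$, gives absolute Morse parameters.

In part (b) the wells have mean zero. There are no critical points on the support of the couplings, because the first line has gradient of norm at least $\lambda_J$ there. Elsewhere $F$ is separable, and the term $n^{-1/2}\kappa(y_0)s_0$ only displaces the maximum of $h$. So $(12\mathbf e,\dots,12\mathbf e,0)$ is the only local minimum. ∎

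### 4.3 Passing the sample through the saddles

Let $\Xi_k'$ be the part of $\Xi_k$ in the $O(\nu)$ coordinates of the numbered blocks. Write $y_j^k=(s_j^k,u_j^k)$ for the blocks of $V_k$. They obey (3.2) with $\|e_k\|\le C\|\Xi_k'\|$. The block $y_*$ of $V_k$ is identically zero.

For a small constant $c_2$, let $\mathcal G$ be the event on which:

1. $\sqrt n\|\bar z\|\le3/2$ and $\|\bar z\|_1\ge0.4\sqrt{\nu/n}$;
2. $\|\Xi_k'\|\le n^{-0.4}$ for $k\eta\le\log^2n$;
3. $\sum_k\eta(1+\eta)^{-k-1}\|\Xi'_k\|\le c_2n^{-1/2}$;
4. $\|\Xi_k\|\le c_2\varepsilon$ for $k\eta\le e^{c\beta\varepsilon^2}$.

This event does not involve $\vartheta$. We claim that $\mathbf P[\mathcal G]\ge0.95$.

For item 1, $n\|\bar z\|^2$ has mean $1$ and variance at most $2/\nu$. Each coordinate $X$ of $n\bar z$ has $\mathbf EX^2=n/\nu\ge1$ and $\mathbf EX^4\le4(n/\nu)^2$. Hölder's inequality gives $\mathbf E\|\bar z\|_1\ge\frac12\sqrt{\nu/n}$. By Efron–Stein, $\|\bar z\|_1$ has variance at most $2/n$. So item 1 fails with probability $O(1/\nu)$.

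Items 2 and 4 follow from (3.3), using $\beta\ge n\nu/c_0$ and $\beta\ge Cd/\varepsilon^2$. The sum in item 3 has mean at most $C\sqrt{\nu/\beta}\le C\sqrt{c_0/n}$. Markov's inequality applies once $c_0$ is small in terms of $c_2$.

Let $k_j$ be the first $k$ with $s_j^k\ge1/2$, and let $\pi_j:=\pi(y_j^{k_j})$.

**Proposition 9.** *On $\mathcal G$, for every $\vartheta$, we have $k_0<\dots<k_J\le C\eta^{-1}\log n$, and*
$$\|\pi_0-\sqrt n\,\bar z\|\le0.05,\qquad\|\pi_j-\Phi_j(\pi_{j-1})\|\le CN^{-3}\quad(1\le j\le J).$$

*Proof.* Let $\rho_j=1+\eta\lambda_j$. While $y_j$ is in $\mathsf B(10)$ and outside the wells,
$$y_j^{k+1}=\rho_jy_j^k+\eta\,(d_j^k+b_j^k+e_{j,k}). \tag{4.2}$$
Here $e_{j,k}$ is the $j$th block of $e_k$. The drives are
$$d_0^k=(n^{-1/2},\bar z),\qquad d_j^k=a\,\omega(y_{j-1}^k)\big(1,\Phi_j(\pi(y_{j-1}^k))\big)\quad(j\ge1).$$
The feedback $b_j^k$ comes from the next coupling. It is $O(aN)=O(N^{-4})$ and vanishes when $s_j^k\le1$. All times below satisfy $k\eta=O(\log n)$, so item 2 of $\mathcal G$ applies.

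Up to time $k_0$, (4.2) and item 3 give
$$\rho_0^{-k}y_0^k=(1-\rho_0^{-k})(n^{-1/2},\bar z)+O(c_2n^{-1/2}).$$
For small $c_2$, this shows that $y_0$ stays in $\mathsf B(10)$ up to $k_0$, that $\rho_0^{k_0}\le C\sqrt n$, and that $\pi_0$ is as claimed.

Suppose inductively that $j<J$, $\rho_j^{k_j}\le C\sqrt n$ and $\|\pi_j\|\le2$. Let $k_j'$ be the first time after $k_j$ at which $\|y_j\|\ge9$. The forcing in (4.2) is $O(N^{-4})$. Hence $(k_j'-k_j)\eta\le C$, and between these two times
$$y_j^k=\rho_j^{k-k_j}y_j^{k_j}+O(N^{-4}).$$
During this passage the slope is $\pi_j+O(N^{-4})$, and $\omega(y_j^k)=1$ for at least $c/\eta$ steps.

The gate is closed before $k_j$. It is also closed after $k_j'$, since $\|y_j\|$ then stays at least $9$. Indeed, the norm increases when it lies in $[9,10]$, and a single step cannot take it from above $10$ to below $9$.

Now solve (4.2) for block $j+1$. For $k_j'\le k\le k_{j+1}$,
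$$\rho_{j+1}^{k_j-k}\,y_{j+1}^k=a\mu\,\big(1,\Phi_{j+1}(\pi_j)\big)+O(aN^{-3})+O\big(n^{-0.4}\rho_{j+1}^{k_j}\big), \tag{4.3}$$
where $\mu:=\sum_{k_j\le i<k_j'}\eta\,\omega(y_j^i)\rho_{j+1}^{k_j-i-1}\in[c,C]$. The first error uses that $\Phi_{j+1}$ is $N$-Lipschitz. The second is the accumulated noise.

Since $\rho_{j+1}\le\rho_j^{1/5}$, we have $\rho_{j+1}^{k_j}\le Cn^{0.1}$. The noise term is therefore $O(n^{-0.3})$, which is smaller than $aN^{-3}=n^{-0.08}$. The same computation gives $\|y_{j+1}^k\|=O(a)$ for $k\le k_j'$. Together with (4.3), this shows that block $j+1$ stays in the region where (4.2) holds without feedback until $k_{j+1}>k_j'$.

Finally, (4.3) gives the claimed slope, and hence $\|\pi_{j+1}\|\le2$. It also gives $\rho_{j+1}^{k_{j+1}}\le Cn^{0.1}/a\le C\sqrt n$. This closes the induction. ∎

### 4.4 Completing the proof

**Decoding.** Work on $\mathcal G$, and put $x^{(j)}:=\psi(\pi_j)$ for $1\le j<J$. Proposition 9 and Lemma 7 give, inductively,
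$$\|x^{(1)}-\pi_0\|\le CN^{-2},\qquad\|x^{(j)}-\Gamma x^{(j-1)}\|\le CN^{-2}\quad(2\le j<J).$$
The lemma applies because all these points have norm at most $3\Gamma^{J-2}$. Therefore
$$\|n^{-4}x^{(J-1)}-\pi_0\|=o(1),\qquad\pi_J=Q(x^{(J-1)})+o(1).$$

Only the last coupling involves $\vartheta$. It vanishes near $W_k$ for all $k\le k_{J-1}$, so $x^{(J-1)}$ does not depend on $\vartheta$. Draw $\vartheta$ uniformly from $[0,n^3]$, independently of everything else. With conditional probability at least $1-2/n$, it is at distance at least $n$ from every coordinate of $x^{(J-1)}$. This event and $\mathcal G$ hold together with probability at least $0.9$. By averaging, the same is true for some fixed $\vartheta$.

On this event $\pi_J=u_v+o(1)$, where $v$ is the sign vector of $\hat x:=n^{-4}(x^{(J-1)}-\vartheta\mathbf 1)$. Since $\|\hat x-\sqrt n\bar z\|\le0.1$,
$$\sqrt n\,\langle v,\bar z\rangle\ge\sqrt n\|\bar z\|_1-2\|\hat x-\sqrt n\bar z\|_1\ge0.2\sqrt\nu. \tag{4.4}$$
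In both parts of the theorem, the empirical depth $\Theta:=\Theta(v,\bar z)$ of the selected well thus lies in $[300,1500]$.

**Capture.** Let $j<J$. After time $k_j$, block $j$ performs gradient descent on $\lambda_jh$ with an $o(1)$ error in the gradient. The gradient flow of $h$ from $\{1/2\le s\le1,\ \|u\|\le2s\}$ converges to $12\mathbf e$, because $\|y\|\to12$ and $s/\|y\|$ does not decrease. The motion is planar, so compactness makes this convergence uniform.

For small $\eta$ and large $n$, Gronwall's lemma therefore brings $y_j$, within $C/\eta$ steps, into a fixed small ball about $12\mathbf e$ on which $h$ is strongly convex. By contraction it stays there.

At time $k_J$, the last block is within $o(1)$ of the ray through $p_v$. This ray misses all other wells. The gradient flow of $\lambda_J(-\|y\|^2/2+\Theta U(\|y-p_v\|))$ moves along it at speed at least $\lambda_J/2$ until it reaches $p_v$. On $\mathsf B(p_v,0.05)$ this function is a strongly convex quadratic. Its minimizer $y^\star=\Theta p_v/(\Theta-1)$ is within $0.01$ of $p_v$. By Gronwall's lemma, $y_J$ enters $\mathsf B(y^\star,0.02)$ within $C/\eta$ further steps.

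The second line of (4.1) vanishes on the product of these balls. Hence
$$\bar w_{\mathbf Z}:=(12\mathbf e,\dots,12\mathbf e,y^\star,0)$$
is a nondegenerate local minimum of $F_{\mathbf Z}$. Apply the contraction (3.8) to each block and use item 4 of $\mathcal G$. This gives
$$\|W_k-\bar w_{\mathbf Z}\|\le\varepsilon\qquad\text{for }C\log(n/\varepsilon)\le k\eta\le e^{c\beta\varepsilon^2}. \tag{4.5}$$
Since $\log(n/\varepsilon)\le2\log\beta$, this is the asserted metastability.

**The gap.** Only the well at $p_v$ contributes to $F-F_{\mathbf Z}$ at $\bar w_{\mathbf Z}$. By (4.4),
$$F(\bar w_{\mathbf Z})-F_{\mathbf Z}(\bar w_{\mathbf Z})\ge\lambda_J|U(0.01)|\,\langle v,\bar z\rangle\ge c\sqrt{\nu/n}.$$
In part (b), the $J$th block of $\nabla F(\bar w_{\mathbf Z})$ is $-\lambda_Jy^\star$, whose norm is at least $2\lambda_J$. This proves Theorem 2. ∎

**Proof of Corollary 3.** The first statement is Theorem 1 with $\ell\asymp\log d$.

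For the second, use the loss of part (b) with $\nu=n$ and $\vartheta$ uniform. Fix a small constant $\varepsilon$. If $\beta\ge Cd/\varepsilon^2$, then $d_{\rm eff}\ge Cn$ and the preceding proof applies. It gives
$$F(\bar w_{\mathbf Z})-\min F\ge\|\nabla F(\bar w_{\mathbf Z})\|^2/(2M)\ge c,$$
and (4.5) transfers this bound to $W_k$.

Otherwise, consider the block $y_*$ of $W_k$. For $k\eta\ge1$ it has at least $d/2$ independent Gaussian coordinates, each of variance at least $c/\beta\ge c/d$. So $F(W_k)-\min F\ge\|y_*\|^2/2\ge c$ with probability at least $0.9$. ∎

## Appendix A. Proof of Lemma 4

We use exchangeable pairs, in the manner of Mackey et al. (2014). Let $Y=n^{-1}\sum_iG(W,Z_i)$ and $y=(\mathbf E\operatorname{tr}Y^p)^{1/p}$, so that $y\le C$. If $y\le p/n$, then $y\le\sqrt{Cp/n}$ and we are done. Otherwise the variable $\bar Y:=|Y|_p+C/n$ satisfies $\|\bar Y\|_{L^p}^j\le Cy^j$ for all $j\le p$.

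Fix $i$. Let $W'=\mathcal A(\mathbf Z',\xi)$, and put
$$X(w):=\frac1n\sum_{j\ne i}G(w,Z_j),\qquad\varphi_z(w):=\operatorname{tr}\big(X(w)^{p-1}G(w,z)\big).$$
Both $X(W)$ and $X(\tilde W)$ are within $C/n$ of $Y$. Hölder's inequality for Schatten norms and a telescoping sum give, for every $z$, the bounds $|\varphi_z(\tilde W)|\le C\bar Y^{p-1}$ and
$$|\varphi_z(\tilde W)-\varphi_z(W)|+\big|\operatorname{tr}(Y^{p-1}G(W,z))-\varphi_z(W)\big|\le Cp\,\bar Y^{p-2}/n. \tag{A1}$$

Let $\varphi\ge0$ be either the positive part $\varphi_{Z_i}^+$ or the negative part $\varphi_{Z_i'}^-$. By stability and Hölder's inequality,
$$\begin{aligned}\mathbf E\varphi(W)-\mathbf E\varphi(W')&=\mathbf E[\varphi(W)-\varphi(\tilde W)]+\mathbf E[(1-\Lambda)\varphi(\tilde W)]\\&\le C\Big(\frac pny^{p-2}+\gamma y^{p-1}\Big)=:\varrho .\end{aligned}$$
In the second case, exchanging $Z_i$ and $Z_i'$ gives $\mathbf E\varphi^-_{Z_i}(W')-\mathbf E\varphi^-_{Z_i}(W)\le\varrho$.

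Since $Z_i$ is independent of $(X,W')$, we have $\mathbf E\varphi_{Z_i}(W')=0$. Adding the two inequalities yields $\mathbf E\varphi_{Z_i}(W)\le2\varrho$. By (A1), $\mathbf E\operatorname{tr}(Y^{p-1}G(W,Z_i))\le C\varrho$. Averaging over $i$ gives $y^2\le C(p/n+\gamma y)$, which proves the lemma. ∎

## Appendix B. Proof of Lemma 7

**A random embedding.** The construction is related to random projections of manifolds (Baraniuk and Wakin, 2009). Put $R=\Gamma^J$. Let $G:\mathbb R^\nu\to\mathbb R^D$ be a smooth centered Gaussian field whose coordinates are independent with covariance $D^{-1}e^{-\|x-x'\|^2/2}$.

For $j\le4$, consider the process $\langle u,\partial_v^jG(x)\rangle$, indexed by $x\in\mathsf B(\Gamma R)$ and unit vectors $u,v$. Its standard deviation is at most $CD^{-1/2}$. It is also $CD^{-1/2}$-Lipschitz as a map from the index set to $L^2$. By Dudley's inequality, its expected supremum is at most
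$$CD^{-1/2}\sqrt{D+\nu\log(\Gamma R)}\le C\sqrt{\log\Gamma}.$$
Hence, with probability at least $1/2$, we have $\|G\|_{C^4}\le\Gamma$ on $\mathsf B(\Gamma R)$.

For $x\in\mathsf B(R)$, a unit vector $v$ and $0<t\le2R$, put
$$X(x,v,t):=\frac{G(x+tv)-G(x)}{t\wedge1}.$$
This vector is Gaussian with covariance at least $I/(2D)$, so $\mathbf P[\|X\|\le2/\Gamma]\le(C/\Gamma)^D\le\Gamma^{-20J\nu}$. On the preceding event, $X$ is $CR\Gamma$-Lipschitz in its arguments. A net of mesh $1/(CR\Gamma^2)$ needs at most $(CR^2\Gamma^2)^{2\nu+1}\le\Gamma^{15J\nu}$ points. By a union bound, some realization has both $\|G\|_{C^4}\le\Gamma$ and $\inf\|X\|\ge1/\Gamma$.

For this realization, set $\phi=G/\Gamma$ and $\tau=\Gamma^{-2}$. Then $\|\phi\|_{C^4}\le1$, and for $x,x'\in\mathsf B(R)$,
$$\|\phi(x)-\phi(x')\|\ge\tau\,(\|x-x'\|\wedge1),\qquad\phi'(x)^\top\phi'(x)\succeq\tau^2I. \tag{B1}$$

**The inverse.** Let $\psi(y)$ be a minimizer of $\|\phi(\cdot)-y\|$ over $\mathsf B(R)$. Put $r_0=\tau^3/10$, and let $\Omega$ be the open $r_0$-neighborhood of $\phi(\mathsf B(R/2))$.

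Suppose that $\|x\|\le R/2$ and $\|y-\phi(x)\|<r_0$. By (B1), every minimizer satisfies
$$\|\psi(y)-x\|\le2\|y-\phi(x)\|/\tau<\tau^2/5 .$$
This proves part 1.

On $\mathsf B(x,\tau^2/5)$ we have $\|\phi-y\|\le\tau^2/2$. The Hessian of $\frac12\|\phi-y\|^2$ is therefore at least $\tau^2I/2$ there, so the minimizer is unique and nondegenerate. Apply the implicit function theorem to the equation $\phi'(\psi)^\top(\phi(\psi)-y)=0$. It shows that $\psi$ is smooth on $\Omega$. Differentiating the equation three times bounds the derivatives of $\psi$ of orders one to three by an absolute power of $1/\tau$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. On $\Omega$, define
$$\hat g(y):=\chi\Big(\frac{\|\phi(\psi(y))-y\|^2}{r_0^2}\Big)\,\chi\Big(\frac{4\|\psi(y)\|^2}{R^2}\Big)\,g(\psi(y)).$$
This function has compact support in $\Omega$, so it extends smoothly by zero. Clearly $\|\hat g\|_{C^0}\le\|g\|_{C^0}$. The chain rule gives $\|\hat g\|_{C^3}\le\Gamma^q\|g\|_{C^3}$ for an integer $q\ge7$ independent of $J$ and $\nu$. Both cutoffs equal $1$ when $\|x\|\le R/8$ and $\|y-\phi(x)\|\le\Gamma^{-q}\le r_0/2$. This proves part 2. ∎
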